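# Orthogonal Pre-processing to an Independent Gaussian Design: Conditions and Cost in Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal projection of a linear regression preserves the coefficients and the whiteness of the noise. We show that it can also turn an $n\times p$ design of known law into independent Gaussian variables, in total variation, even when $p>n$.

If the score of the design relative to the standard Gaussian law has operator norm at most $\eta$, up to a small tail, it suffices to remove $O(\eta\sqrt{n\log n}+\log n)$ directions, whatever $p$ is. Order $\eta\sqrt n$ is necessary in the worst case.

Consider Gaussian designs with polynomially many variables, $s$ strong factors, and remaining eigenvalues $\lambda_i$ within $(\log n)^{-7}$ of one. The largest number of observations that can be kept is $(\sqrt{n-s}-d)_+^2+o(n)$, where $d^2=\sum_{i>s}(\lambda_i^{-1/2}-1)^2$. For i.i.d. non-Gaussian entries, under smoothness and moment conditions and with $n\le p=O(n)$, order $n/\log n$ observations can be kept.

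These are existence results. For strongly correlated Gaussian designs satisfying an explicit spectral condition, we also give a polynomial-time projection that keeps a constant fraction of the sample.

## 1 Introduction

Variable selection in high dimensions is best understood when the explanatory variables are independent and Gaussian. We consider the linear model
$$Y=X\beta+\varepsilon, \tag{1}$$
where $X$ is a random $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. For a standard Gaussian design and strong enough signals, the Lasso (Tibshirani, 1996) recovers a support of size $k$ from about $2k\log(p-k)$ observations (Wainwright, 2009). For a correlated design it can fail at every sample size, because the Irrepresentable Condition may be violated (Zhao and Yu, 2006).

Many remedies transform the data first. Jia and Rohe (2015), Wang, Dunson and Leng (2016) and Ćevid, Bühlmann and Meinshausen (2020) modify the singular values of $X$, which also changes the covariance of the noise. Fan, Ke and Wang (2020) remove estimated factors. Han, Fang and Tang (2021) proposed PROD, which replaces $X$ by $(I-P_Z)X$, where $P_Z$ projects onto the columns of an $n\times q$ matrix $Z$. They suggested principal components for factor models and a randomly generated $Z$ otherwise, and they raised the question of how much information is lost.

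Their proposal leads to two basic questions. Can a projection remove dependence that is not of low rank? If so, how many observations must be given up?

In this paper, we study these questions for a strong form of decorrelation: the whole projected design must be close in total variation to a matrix of independent Gaussian variables. Every guarantee for that ideal design then holds after pre-processing, with its constants. We obtain four results for designs whose law is known.

1. A departure from the Gaussian law can be removed at a cost governed by the *operator norm* of the relative score, with no dependence on its rank or on $p$ (Theorem 1). The matrix $Z$ is itself standard Gaussian. It is independent of the ideal design, rather than of the observed one.
2. For Gaussian factor models with weak residual correlation, we determine the optimal number of retained observations up to $o(n)$ (Theorem 2).
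3. Smooth i.i.d. non-Gaussian designs with $n\le p=O(n)$ yield order $n/\log n$ Gaussian observations, under moment conditions (Theorem 3). A projection independent of $X$ yields only $O(\sqrt n)$ when the fourth moment is not Gaussian.
4. Under a spectral condition that allows strong correlations, a polynomial-time projection of a Gaussian design keeps order $n$ observations (Theorem 4).

In a closely related study, Nouraie and Muller (2026) show that a linear decorrelation preserving both the coefficients and the white noise must discard data. They construct a projection giving orthogonal columns when $n\ge2p-1$; see also Li and Fithian (2021). Orthogonal columns are impossible for $p>n$, and their results do not cover that case. Independent columns remain possible, and they are our target.

Section 2 presents the setting and the main results. Section 3 works out examples, and Section 4 discusses related ideas and limitations. The proofs are in the Appendix.

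We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. Positive constants $c,C$ may change from line to line.

## 2 Methodology and Main Results

### 2.1 Pre-processing in Total Variation

A *reduction to $r$ rows* is an $n\times r$ matrix $V$ with $V'V=I_r$, generated from $X$ and independent auxiliary randomness. It is the PROD procedure with $I-P_Z=VV'$.

Fix a positive definite target covariance $\Gamma$, usually a multiple of $I_p$. The *error* of $V$ is the total variation distance between the law of $V'X$ and that of $r$ independent $N(0,\Gamma)$ rows. Reductions can be composed, and their errors add.

Since $V$ is independent of $\varepsilon$,
$$V'Y=(V'X)\beta+V'\varepsilon,\qquad V'\varepsilon\sim N(0,\sigma^2I_r)\ \text{independently of }V'X. \tag{2}$$
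If the error is $\delta$, then (2) is within total variation $\delta$ of the ideal regression with $r$ observations, for every $\beta$ and $\sigma$. Moreover, $\|Y-(I-P_Z)Xb\|^2-\|V'Y-V'Xb\|^2$ does not depend on $b$. Thus the PROD estimator recovers the signed support with the same probability as the Lasso on the ideal design, up to $\delta$. The same holds for any other procedure applied to (2).

The reduction must depend on the design.

**Proposition 1.** *Let $V$ be a reduction to $r$ rows that is independent of $X$.*

*(i) If the rows of $X$ are i.i.d. $N(0,\Sigma)$, so are the rows of $V'X$.*

*(ii) Suppose the entries of $X$ are i.i.d. from a fixed law with mean zero, variance one, finite eighth moment and fourth moment different from $3$. If $r\sqrt p/n\to\infty$, the error of $V$ for $\Gamma=I$ tends to one.*

Part (i) corrects Theorems 4 and 5 of Han, Fang and Tang (2021). They state that an independent $Z$ with $q/n\to\xi\in(0,1)$ multiplies the limiting irrepresentable quantity by $1-\xi$. By (i), the limit is unchanged. The expansion used in their proofs omits the term $(X_S'X_S)^{-1}X_S'P_ZX_S(X_S'X_S)^{-1}X_S'x_j$, whose limit is $\xi\Sigma_{SS}^{-1}\Sigma_{Sj}$. Random generation does work, however, once $Z$ is coupled with $X$.

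### 2.2 PROD with Coupled Random Generations

**Theorem 1.** *Let $\eta>0$ and $0<\delta<1$. Suppose the random $n\times p$ matrices $X$ and $X^*$ satisfy one of the following conditions.*

*(a) They have the laws of $A+\nu G$ and $A^*+\nu G$, where $\nu>0$, $G$ is standard Gaussian and independent of $(A,A^*)$, and*
$$\mathbb P(\|A-A^*\|>\nu\eta)\le\delta .$$

*(b) $X^*$ is standard Gaussian, $X$ has a weakly differentiable density $\varrho$, $\mathbb E\|X\|<\infty$, and the relative score $\Psi=X+\nabla\varrho(X)/\varrho(X)$ satisfies*
$$\sqrt n\,\mathbb E(\|\Psi\|-\eta)_+\le\delta .$$

*Put $a=\eta\sqrt n$, and let $q\le n$ be an integer with*
$$q\ge C\Big\{a\sqrt{\log\tfrac{2+a}{\delta}}+\log\tfrac2\delta\Big\}, \tag{3}$$
*where $C$ is an absolute constant. Then $X$, $X^*$ and an $n\times q$ standard Gaussian matrix $Z$ can be coupled so that $Z$ is independent of $X^*$ and*
$$\mathbb P\{(I-P_Z)X=(I-P_Z)X^*\}\ge1-3\delta .$$

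To use the theorem, draw $Z$ from its conditional law given $X$. Let $V=V(Z)$ be an orthonormal basis of the orthogonal complement of its columns. If $X^*$ has i.i.d. $N(0,\Gamma)$ rows, so does $V'X^*$. Hence $V$ is a reduction to $n-q$ rows with error at most $3\delta$.

The rows of $X$ need not be independent or Gaussian, and $A-A^*$ may have full rank. With $\delta=1/n$, the loss is $o(n)$ whenever $\eta=o(\sqrt{n/\log n})$. This covers designs whose laws are almost mutually singular before projection. Example 1 shows that the first term in (3) is optimal up to its logarithm.

The proof runs backwards, from $X^*$ to $X$. For $w\sim N(0,I_n)$, the matrix $ww'\Delta$ has rank one and vanishes when $w$ is projected out. Its mean, however, is $\Delta$, which can have full rank. When $\|\Delta\|$ is small compared with $n^{-1/2}$, Gaussian noise almost hides the difference between the two. An argument over successive noise levels absorbs the remaining error, and Strassen's theorem then gives the coupling.

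### 2.3 The Optimal Number of Observations under a Factor Model

Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, and let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Gamma^{-1}\Sigma$. Denote by $r_\delta^*$ the largest number of rows of a reduction with error at most $\delta$, with $r^*_\delta=0$ if there is none.

**Condition 1.** As $n\to\infty$, $p\le n^K$ for a fixed $K$. There is $s=s_n\le\min(n,p)$ such that $\lambda_s\to\infty$ (or $s=0$) and $\max_{i>s}|\lambda_i-1|\le(\log n)^{-7}$.

This is a factor model whose residual correlations are weak in each direction but may involve far more than $n$ directions.

**Theorem 2.** *Assume Condition 1, and let $d^2=\sum_{i>s}(\lambda_i^{-1/2}-1)^2$. For every fixed $\delta\in(0,1)$,*
$$r_\delta^*=\big(\sqrt{n-s}-d\big)_+^2+o(n). \tag{4}$$
*This number of rows is attained, up to $o(n)$, with error tending to zero.*

Each strong factor costs one observation. The residual dependence then subtracts $d$ from the square root of the sample size. Since $\delta$ is arbitrary, the best error jumps from zero to one at (4).

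### 2.4 Non-Gaussian Explanatory Variables

**Theorem 3.** *Let the entries of $X$ be i.i.d. copies of a fixed variable $\xi$ with mean zero, variance one and absolutely continuous density $\varrho$. Suppose $\xi$ and $\varrho'(\xi)/\varrho(\xi)$ have moments of all orders. If $n\le p\le n^{2-\epsilon}$ for a fixed $\epsilon>0$, there is a reduction to*
$$r\ge \frac{c\,n^2}{p\log n}$$
*rows whose error for $\Gamma=I$ tends to zero. The constant $c$ depends only on the law of $\xi$.*

Laplace and logistic variables and finite Gaussian mixtures satisfy the assumptions. When $\mathbb E\xi^4\ne3$, the theorem improves on the limit $O(n/\sqrt p)$ of Proposition 1 by a power of $n$ throughout its range. For $p=O(n)$ it is optimal up to the logarithm.

### 2.5 Strong Correlations

The preceding results do not provide an efficient algorithm. A different construction does, and it allows correlations of constant size.

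**Theorem 4.** *For every $\epsilon\in(0,1)$ and $\kappa\ge1$ there is $c>0$ with the following property. Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, and suppose the eigenvalues of $\Gamma^{-1}\Sigma$ satisfy $\lambda_p\ge\kappa^{-2}$ and*
$$\sum_{i=1}^p(\lambda_i^{-1/2}-1)^2\le(1-\epsilon)n . \tag{5}$$
*Then there is a reduction to $\lfloor cn\rfloor$ rows with error at most $c^{-1}e^{-cn}$. It is computed from $X,\Sigma,\Gamma$ by polynomially many arithmetic operations, spectral decompositions and Gaussian draws.*

By Theorem 2 with $s=0$, the factor $1-\epsilon$ in (5) cannot be replaced by $1$.

## 3 Examples

**Example 1 (the order in Theorem 1).** Let $p=1$ and $X\sim N(0,(1-\eta/\sqrt n)I_n)$, where $\eta\to\infty$ and $\eta=o(\sqrt n)$. The relative score has norm $(1+o(1))\eta$, up to a negligible tail. Every reduction satisfies
$$\|V'X\|^2\le\|X\|^2=n-\eta\sqrt n+O_P(\sqrt n),$$
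whereas a standard Gaussian column of length $n-q$ has squared norm $n-q+O_P(\sqrt n)$. An error bounded away from one therefore requires $q\ge(1-o(1))\eta\sqrt n$.

**Example 2 (dependence of high rank).** Let $\Gamma=I$, and let $\Sigma$ be a block diagonal correlation matrix with blocks of size $k+1$. In each block, $k$ variables are uncorrelated and the last has correlation $2/k$ with each of them. If $S$ consists of those $k$ variables and $j$ is the last one, then $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1=2$. The Irrepresentable Condition fails.

Each block has eigenvalues $1\pm2/\sqrt k$ and $1$. Take $k\sim n^{1/4}$ and $p\sim nk^2/8$, so that $\Sigma-I$ has rank of order $n^{5/4}$. Here $s=0$ and $d^2\sim2p/k^2\sim n/4$. By Theorem 2, a quarter of the observations can be kept, and asymptotically no more. This is far above the Lasso threshold $2k\log(p-k)$.

**Example 3 (Toeplitz design).** Let $\Sigma_{ij}=\rho^{|i-j|}$ with fixed $|\rho|<1$. With the best scalar matrix $\Gamma$, the left side of (5) equals $p-(\operatorname{tr}\Sigma^{-1/2})^2/\operatorname{tr}\Sigma^{-1}$. By Szegő's theorem, its ratio to $p$ tends to
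$$1-\Big(\frac1{2\pi}\int_0^{2\pi}\sqrt{1-b\cos x}\,dx\Big)^2,\qquad b=\frac{2\rho}{1+\rho^2}.$$
The integral is even and concave in $b$, so the limit is at most $1-8/\pi^2<0.19$. Thus $n\ge0.19p$ suffices to obtain order $n$ rows of independent Gaussian variables, for each fixed $\rho$.

## 4 Discussions

### 4.1 Comparison with Projection Pursuit and Sketching

Montanari and Zhou (2022) study the empirical distribution of a Gaussian point cloud after a data-dependent projection of fixed dimension. For one-dimensional projections they find the exact Wasserstein radius of the attainable distributions. Our $d$ is a Wasserstein distance in whitened coordinates, and the endpoint $d^2=n$ of (4) for $s=0$ is the analogue of their radius. Here the projection has dimension of order $n$, and we prescribe the joint law of all its entries.

A Gaussian sketch produces Gaussian rows conditionally on the data, and Dereziński (2023) studies fast analogues. The covariance of those rows is the sample covariance, so sketching does not decorrelate. Comparison of linear experiments with fixed designs goes back to Hansen and Torgersen (1974). Through (2), our theorems give such comparisons for random designs.

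### 4.2 Sources of the Arguments

That a weak random spike is nearly invisible in Gaussian noise is familiar from spiked matrix models (Perry, Wein, Bandeira and Moitra, 2018). Lemma 2 plays the role of a Margulis–Russo inequality. The proof of Theorem 2 uses the classical resemblance between Wishart matrices and the Gaussian orthogonal ensemble. It needs this resemblance only in operator norm, because Theorem 1 converts such an approximation into one in total variation. Theorem 4 uses the Gaussian conditioning technique of Bolthausen (2014), in the spirit of incremental message passing (Montanari and Zhou, 2024).

### 4.3 Information Loss and Limitations

Formula (4) is the cost of reproducing the whole ideal experiment. A single task, such as sign recovery, may be possible at a lower cost. All our reductions use the law of $X$, and we do not treat an estimated covariance. We do not know how to sample the coupling of Theorem 1 efficiently, or whether its logarithm is needed. The optimal fraction of retained observations under strong correlations also remains open. The constant in Theorem 4 is not intended for practical use.

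## Appendix A. Results Used in the Proofs

**(R1)** (Gordon, 1985; Davidson and Szarek, 2001.) Let $G$ be $m\times k$ standard Gaussian and let $D$ be fixed. Each of the bounds
$$\|GD\|\le\|D\|_F+(\sqrt m+x)\|D\|,\qquad \sigma_{\min}(G)\ge\sqrt m-\sqrt k-x\quad(k\le m)$$
holds with probability at least $1-e^{-x^2/2}$.

**(R2)** (A consequence of Caffarelli, 2000.) Under a standard Gaussian law conditioned on a convex set, a real function $h$ that is $L$-Lipschitz on that set satisfies $\mathbb P(|h-\mathbb Eh|>x)\le2e^{-x^2/(2L^2)}$.

**(R3)** (Strassen, 1965, Theorem 11, with inner regularity.) Let $\mu,\mu^*$ be probability measures on Polish spaces and let $\mathcal R$ be a closed relation between the spaces. Suppose $\mu(\mathcal K)\le\mu^*\{y:(x,y)\in\mathcal R\text{ for some }x\in\mathcal K\}+\epsilon$ for all compact $\mathcal K$. Then some coupling gives $\mathcal R$ probability at least $1-\epsilon$.

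**(R4)** (Fan and Pall, 1957.) Let $A$ and $B$ be real symmetric matrices of sizes $m\ge r$, with decreasing eigenvalues $\alpha_i$ and $\beta_i$. If $\alpha_i\ge\beta_i\ge\alpha_{i+m-r}$ for all $i\le r$, then $B=V'AV$ for a real $V$ with $V'V=I_r$.

**(R5)** Let $\mathrm{GOE}_m$ be the law of $(G+G')/\sqrt2$, with $G$ an $m\times m$ standard Gaussian matrix. Its norm exceeds $2\sqrt m+x$ with probability at most $2e^{-x^2/4}$. Define $\gamma_{m,i}\in[-2\sqrt m,2\sqrt m]$ by
$$\operatorname{area}\{(x,y):x^2+y^2\le m,\ 2x>\gamma_{m,i}\}=\pi i .$$
With probability tending to one as $m\to\infty$, the $i$th largest eigenvalue is within $1$ of $\gamma_{m,i}$ for all $i$ (Erdős, Yau and Yin, 2012).

**(R6)** (Dumitriu and Edelman, 2002.) The spectrum of $\mathrm{GOE}_m$ has the law of that of the symmetric tridiagonal matrix with $N(0,2)$ diagonal and off-diagonal $\chi_{m-1},\dots,\chi_1$. For $G$ standard Gaussian of size $m\times k$, $k\ge m$, the spectrum of $GG'$ has the law of that of $BB'$. Here $B$ is bidiagonal, with diagonal $\chi_k,\dots,\chi_{k-m+1}$ and subdiagonal $\chi_{m-1},\dots,\chi_1$. In both models the listed entries are independent.

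**(R7)** (Bobkov, Chistyakov and Götze, 2014.) Consider i.i.d. standardized variables with finite Fisher information, finite sixth moment and zero third moment. The relative score of the normalized sum of $m$ of them has second moment $O(m^{-2})$.

**(R8)** (Bandeira and van Handel, 2016.) Let an $N\times p$ matrix $A$, $N\le p$, have independent centered entries bounded by $b$, with variances at most $v^2$. Then $\mathbb P(\|A\|>Cv\sqrt p+x)\le2p\,e^{-x^2/(Cb^2)}$.

## Appendix B. Proofs of Proposition 1 and Theorems 1–4

**Proof of Proposition 1:** Part (i) follows by conditioning on $V$.

For (ii), let $x_j$ be the columns of $X$, let $P=VV'$ and $\kappa_4=\mathbb EX_{11}^4-3$, and put
$$J=p^{-1}\sum_j(\|V'x_j\|^2-r)^2 .$$
Given $V$, its mean is $2r+\kappa_4\sum_iP_{ii}^2$, and $\sum_iP_{ii}^2\ge r^2/n$. The moment inequality for quadratic forms gives $\mathbb E\{(x_j'Px_j-r)^4\mid V\}\le C\|P\|_F^4=Cr^2$. Hence the conditional variance of $J$ is at most $Cr^2/p$.

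For a standard Gaussian matrix the same statistic has mean $2r$ and obeys the same variance bound. By Chebyshev's inequality, the event $|J-2r|>|\kappa_4|r^2/(2n)$ has probability tending to one under the first law and to zero under the second. ∎

In the next two lemmas, $G$ is $n\times p$ standard Gaussian and $w\sim N(0,I_n)$ is independent of it.

**Lemma 1.** *For an $n\times p$ matrix $\Delta$, define*
$$M_\Delta(x)=\mathbb E_w\big[ww'\exp\{\langle ww'\Delta,x\rangle-\tfrac12\|ww'\Delta\|_F^2\}\big].$$
*There are absolute constants $\theta_0,c,C$ such that, if $\|\Delta\|\le\theta/\sqrt n$ and $0<\theta\le\theta_0$, then*
$$\mathbb E\big(\|M_\Delta(G)-I\|-\tfrac14\big)_+\le Ce^{-c/\theta^2}.$$

**Proof of Lemma 1:** Since $\|\Delta\|_F\le\theta$, (R1) gives $\mathbb P(\|\Delta G'\|>1/160)\le e^{-cn/\theta^2}$ for small $\theta_0$.

Let $\Omega_0=\{\|\Delta G'\|\le1/80\}$. By the Gaussian change of mean formula,
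$$\mathbb E[\operatorname{tr}M_\Delta(G);\Omega_0^c]=\mathbb E\big[\|w\|^2;\ \|\Delta(G+ww'\Delta)'\|>1/80\big].$$
We have $\|\Delta\Delta'ww'\|\le\theta^2\|w\|^2/n$, which exceeds $1/160$ with probability at most $e^{-cn/\theta^2}$. By Cauchy–Schwarz, the display is at most $Cne^{-cn/\theta^2}$. As $M_\Delta$ is positive semidefinite, $\Omega_0^c$ contributes at most $Ce^{-c/\theta^2}$ to the expectation in the lemma.

Let $\tilde G$ be an independent copy of $G$. Put $\zeta=G+\mathrm i\tilde G$ and $B=(\Delta\zeta'+\zeta\Delta')/2$, where transposition does not conjugate. Then
$$\mathbb E_{\tilde G}\exp(\mathrm i\,w'\Delta\tilde G'w)=\exp(-\|ww'\Delta\|_F^2/2).$$
On $\Omega_0$, Fubini's theorem therefore gives
$$M_\Delta(G)=\mathbb E_{\tilde G}R,\qquad R=\mathbb E_w[ww'e^{w'Bw}],\qquad \|R\|\le\mathbb E\|w\|^2e^{\|w\|^2/80}\le Ce^n .$$
By Jensen's inequality it suffices to bound $\mathbb E[(\|R-I\|-1/4)_+;\Omega_0]$.

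Let $\Omega=\{\|\Delta\zeta'\|\le1/40\}$. Its complement has probability at most $2e^{-cn/\theta^2}$, so it contributes at most $Ce^{n-cn/\theta^2}\le Ce^{-c/\theta^2}$. On $\Omega$, the Gaussian integral equals
$$R=e^{h}(I-2B)^{-1},\qquad h=\sum_{k\ge1}\frac{\operatorname{tr}(2B)^k}{2k},\qquad\text{and}\qquad \|(I-2B)^{-1}-I\|\le\frac1{19}.$$
In particular, $\|R-I\|\le1/4$ whenever $|h|\le1/10$.

The set $\Omega$ and the law of $\zeta$ are invariant under $\zeta\mapsto e^{\mathrm i\alpha}\zeta$. This map multiplies the $k$th term of $h$ by $e^{\mathrm ik\alpha}$, so $\mathbb E(h\mid\Omega)=0$. Also, $\Omega$ is convex, and on it
$$|dh|=\big|\operatorname{tr}\{(I-2B)^{-1}\Delta\,d\zeta'\}\big|\le2\|\Delta\|_F\|d\zeta\|_F\le2\theta\|d\zeta\|_F .$$
Applying (R2) to the real and imaginary parts gives $\mathbb P(|h|>x\mid\Omega)\le4e^{-x^2/(16\theta^2)}$. Thus $\mathbb E[e^{|h|};|h|>1/10\mid\Omega]\le Ce^{-c/\theta^2}$, which bounds the remaining contribution. ∎

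Write $\mathcal H_t\phi(x)=\mathbb E\phi(x+\sqrt tG)$. If $0\le\phi\le1$, then $\|\nabla\mathcal H_t\phi\|_F\le t^{-1/2}$. The gradient has rank at most $n$, so
$$\|\nabla\mathcal H_t\phi\|_*\le\sqrt{n/t}. \tag{6}$$

**Lemma 2.** *Let $\phi,\psi:\mathbb R^{n\times p}\to[0,1]$ be Borel functions with $\psi(x)\ge\mathbb E\phi(x+ww'\Delta)$ for all $x$ and $\Delta$. Then for all $x$, $\nu>0$ and $0<\theta\le\theta_0$,*
$$\nu\|\nabla\mathcal H_{\nu^2}\phi(x)\|_*\le C\sqrt n\,\big\{\theta^{-1}\mathcal H_{\nu^2}(\psi-\phi)(x)+e^{-c/\theta^2}\big\}.$$

**Proof of Lemma 2:** The hypothesis is invariant under translations and dilations, so take $x=0$ and $\nu=1$. Fix $t\in(0,1]$ and a matrix $y$, and put $\tau=\sqrt{t/2}$ and $g=\mathcal H_{t/2}\phi$. By duality of the operator and nuclear norms, choose $\Delta$ with $\|\Delta\|\le\theta/\sqrt n$ and
$$\langle\nabla\mathcal H_t\phi(y),\Delta\rangle=\frac{\theta}{\sqrt n}\|\nabla\mathcal H_t\phi(y)\|_* .$$
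The hypothesis, applied with $\tau\Delta$, and a change of mean give
$$\begin{aligned}\mathcal H_t(\psi-\phi)(y)&\ge\mathbb E\{g(y+\tau G+\tau ww'\Delta)-g(y+\tau G)\}\\&=\tau\int_0^1\mathbb E\langle\nabla g(y+\tau G+\tau u\,ww'\Delta),\,ww'\Delta\rangle\,du\\&=\tau\int_0^1\mathbb E\langle\nabla g(y+\tau G),\,M_{u\Delta}(G)\Delta\rangle\,du .\end{aligned}$$

Write $M_{u\Delta}=I+(M_{u\Delta}-I)$, and note that $\mathbb E\nabla g(y+\tau G)=\nabla\mathcal H_t\phi(y)$. Lemma 1 and (6) yield
$$\mathcal H_t(\psi-\phi)(y)\ge\frac{\theta}{\sqrt n}\Big\{\tau\|\nabla\mathcal H_t\phi(y)\|_*-\frac\tau4\mathbb E\|\nabla g(y+\tau G)\|_*-C\sqrt n\,e^{-c/\theta^2}\Big\}.$$

Define $N(t)=\sqrt t\,\mathbb E\|\nabla\mathcal H_t\phi(\sqrt{1-t}\,G)\|_*$. Average the last inequality over a centered Gaussian $y$ with independent entries of variance $1-t$. The left side no longer depends on $t$, and we obtain
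$$\frac{N(t)}{\sqrt2}\le\frac{N(t/2)}4+\frac{\sqrt n}{\theta}\mathcal H_1(\psi-\phi)(0)+C\sqrt n\,e^{-c/\theta^2}.$$
By (6), $\sup_tN(t)$ is finite. Take the supremum over $t\in(0,1]$ and absorb the first term on the right. The claim follows because $N(1)=\|\nabla\mathcal H_1\phi(0)\|_*$. ∎

**Proof of Theorem 1:** Fix a compact $\mathcal K\subset\mathbb R^{n\times p}$. With $Z_j$ an $n\times j$ standard Gaussian matrix, let
$$f_j(x)=\mathbb P\{x+Z_jB\in\mathcal K\text{ for some }B\in\mathbb R^{j\times p}\},\qquad f_0=1_{\mathcal K}.$$
The defining set of pairs $(x,Z_j)$ is $\sigma$-compact, so $f_j$ is Borel. Taking $Z_{j+1}=(Z_j,w)$ shows that $f_{j+1}(x)\ge\mathbb Ef_j(x+ww'\Delta)$ for all $x,\Delta$. Thus Lemma 2 applies to each pair $(f_j,f_{j+1})$, and $f_j$ increases with $j$.

We join the two laws by a path $X_u$, $0\le u\le1$, and put $F_j(u)=\mathbb Ef_j(X_u)$.

In case (a), first replace $A$ by $A^*$ on the event $\|A-A^*\|>\nu\eta$. This changes $\mathbb P(X\in\mathcal K)$ by at most $\delta$. Let $A_u=(1-u)A+uA^*$ and $X_u=A_u+\nu G$. Then
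$$F_j'(u)=\mathbb E\langle\nabla\mathcal H_{\nu^2}f_j(A_u),A^*-A\rangle .$$

In case (b), let $\alpha=\pi u/2$ and $X_u=X\cos\alpha+G\sin\alpha$, with $G$ independent of $X$. The heat equation and integration by parts against $\varrho$ give, for $u>0$,
$$F_j'(u)=-\frac\pi2\sin\alpha\;\mathbb E\langle\nabla\mathcal H_{\sin^2\alpha}f_j(X\cos\alpha),\Psi\rangle .$$
The function $F_j$ is continuous at zero because $X$ has a density.

Apply Lemma 2 to these derivatives. In case (b), write $\|\Psi\|\le\eta+(\|\Psi\|-\eta)_+$ and use (6) for the second term. In both cases,
$$|F_j'(u)|\le L\{F_{j+1}(u)-F_j(u)\}+e_0,\qquad L=Ca/\theta, \tag{7}$$
where $e_0=Cae^{-c/\theta^2}$ in case (a) and $e_0=Cae^{-c/\theta^2}+\pi\delta/2$ in case (b). Choose $\theta^{-2}$ to be a large absolute multiple of $\log\{(2+a)/\delta\}$. Then $\theta\le\theta_0$ and $Cae^{-c/\theta^2}\le\delta/2$.

Now let the number of removed directions grow as a Poisson process:
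$$\Phi(u)=\sum_{j\ge0}e^{-Lu}\frac{(Lu)^j}{j!}F_j(u).$$
By (7),
$$\Phi'(u)=\sum_{j\ge0}e^{-Lu}\frac{(Lu)^j}{j!}\{L(F_{j+1}-F_j)+F_j'\}(u)\ge-e_0 .$$
Hence $F_0(0)\le F_q(1)+\mathbb P\{\mathrm{Poisson}(L)>q\}+e_0$. The Poisson probability is at most $e^{2L-q}$, which is at most $\delta/2$ under (3). Collecting the errors gives, in both cases,
$$\mathbb P(X\in\mathcal K)\le\mathbb Ef_q(X^*)+3\delta .$$

Apply (R3) to the law of $X$ and the product law of $(X^*,Z_q)$, with the relation $(I-P_Z)(x-x^*)=0$. This relation is closed when $Z$ ranges over matrices of full column rank. The required coupling follows. ∎

For Theorems 2 and 4, multiply the design and the target on the right by the same invertible matrix. This commutes with reductions. We may therefore assume that the design is a standard Gaussian matrix $G$ and that the target is $HT$, where $H$ is standard Gaussian and
$$T=\operatorname{diag}(t_i),\qquad t_i=\lambda_i^{-1/2}.$$

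We will repeatedly use the following observation. Suppose the columns are independent, each with law $N(0,vI)$ for its own $v$, and a reduction uses only some of them. Then the other reduced columns keep their variances and are independent Gaussian vectors, independent of everything used.

**Lemma 3.** *In this setting, the standard deviation of one column can be changed from $1$ to any $t\in[0,1]$, with zero error, at the cost of one row.*

**Proof of Lemma 3:** Let the column be $g\in\mathbb R^m$. Apply a reflection that maps $g$ to a vector of the same length with first $m-1$ coordinates $tg_1,\dots,tg_{m-1}$. Then drop the last row. ∎

For the proof of Theorem 2, put $\ell=\log n$ and $\omega=\sqrt n\,\ell^{-7/2}$. Matrix error terms are in operator norm.

**Lemma 4.** *Let $m\le n$ and $k\ge n\ell^7$, and let $S=GG'$ with $G$ standard Gaussian of size $m\times k$. There is a coupling of $S$ with $W\sim\mathrm{GOE}_m$ such that $\|(S-kI)/\sqrt k-W\|\le C\omega$ with probability at least $1-n^{-2}$.*

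**Proof of Lemma 4:** Use (R6). With the stated probability, every $\chi_j$ variable is $\sqrt j+O(\sqrt\ell)$ and every normal variable is $O(\sqrt\ell)$. Let $J$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal $\sqrt{m-1},\dots,1$. Both $(BB'-kI)/\sqrt k$ and the tridiagonal GOE model differ from $J$ by $O(\sqrt\ell+n/\sqrt k)=O(\omega)$ in each entry. They are tridiagonal, so the same bound holds in norm, and Weyl's inequality matches their ordered eigenvalues. Both ensembles are orthogonally invariant, so we may give them the same independent Haar eigenvectors. ∎

**Lemma 5.** *Let $n/\ell\le r\le m\le n$ and $0\le\bar d\le\sqrt m-\sqrt r$. Let $W\sim\mathrm{GOE}_m$ and $\tilde W\sim\mathrm{GOE}_r$. There is $V=V(W,\tilde W)$ with $V'V=I_r$ such that $\|V'WV-\tilde W-2\bar dI\|\le2$ with probability tending to one.*

**Proof of Lemma 5:** The disc of radius $\sqrt r$ centered at $(\bar d,0)$ lies inside the disc of radius $\sqrt m$ centered at the origin. Their intersections with any half-plane differ in area by an amount between $0$ and $\pi(m-r)$. Hence
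$$\gamma_{m,i+m-r}\le\gamma_{r,i}+2\bar d\le\gamma_{m,i}.$$
Let $\alpha_i$ be the decreasing eigenvalues of $W$. Move the $i$th eigenvalue of $\tilde W+2\bar dI$ to the nearest point of $[\alpha_{i+m-r},\alpha_i]$. This preserves the order, and by (R5) each move is at most $2$ with probability tending to one. Now apply (R4). ∎

**Proof of Theorem 2:** All bounds on random quantities below hold with probability tending to one.

*Step 1: grouping the columns.* Let $u$ be a vector with at most $p$ coordinates, $\max_i|u_i|\le C\ell^{-7}$ and $\|u\|\le2\sqrt n$. Construct $\bar u$ as follows.

- Set to zero the coordinates with $|u_i|<p^{-1/2}$.
- Round the others toward zero to the grid $\{\pm(1+\ell^{-2})^{-j}:j\ge0\}$. At most $C\ell^3$ values occur.
- Set to zero each value taken by fewer than $n\ell^7$ coordinates.

Then
$$\|u-\bar u\|\le1+2\sqrt n\,\ell^{-2}+C(n\ell^{10})^{1/2}\ell^{-7}=O(\sqrt n\,\ell^{-2}). \tag{8}$$
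Index the remaining nonzero values $\bar u_b$ by $b$, and let $p_b\ge n\ell^7$ be the size of the corresponding group of columns. Put
$$d_b=\bar u_b\sqrt{p_b},\qquad \bar d=\|\bar u\|,\qquad a_b=d_b/\bar d,\qquad \mathcal N_b(S)=(S-p_bI)/\sqrt{p_b}.$$
If there is at least one group, then $\sum_ba_b^2=1$. Whenever $\tilde S_b$ and $\tilde W_b$ are coupled by Lemma 4 with $k=p_b$,
$$\mathcal N_b\{(1+\bar u_b)^2\tilde S_b\}=(2+\bar u_b)d_bI+(1+\bar u_b)^2\mathcal N_b(\tilde S_b)=2d_bI+\tilde W_b+O(\omega). \tag{9}$$

*Step 2: a reduction that is accurate in operator norm.* Treat the first $s$ columns by Lemma 3, leaving $m=n-s$ rows. In Steps 2 and 3, $G$ and $T$ refer only to the other columns. We may assume $d\le\sqrt n$.

Put $\tau=1/\ell$. Using auxiliary randomness, write $G=\sqrt{1-\tau}\,G^0+\sqrt\tau\,G^1$ with $G^0,G^1$ independent and standard Gaussian. Define the positive diagonal matrix $T_0=I+\operatorname{diag}(u)$ by
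$$(1-\tau)T_0^2+\tau I=T^2 .$$
Then $\|u\|=d\{1+O(1/\ell)\}$, and Step 1 applies. Let $r=\lfloor(\sqrt m-\|u\|)_+^2\rfloor$. If $r<n/\ell$, the lower bound in (4) is trivial, so assume $r\ge n/\ell$.

We construct $V$ from $G^0$ and auxiliary randomness, together with a standard Gaussian $H$, such that
$$\|V'G^0-HT_0\|=O(\sqrt n\,\ell^{-2}). \tag{10}$$
If there are no groups, any fixed $V$ and $H=V'G^0$ will do, by (8) and (R1).

Otherwise let $S_b=G_b^0(G_b^0)'$ be the Gram matrix of group $b$. Generate independent matrices $W_b\sim\mathrm{GOE}_m$ from the $S_b$ by Lemma 4. Then $W=\sum_ba_bW_b$ is $\mathrm{GOE}_m$ and is independent of the residuals $(W_b-a_bW)_b$. Draw an independent $\tilde W\sim\mathrm{GOE}_r$, take $V=V(W,\tilde W)$ from Lemma 5, and define
$$\tilde W_b=V'(W_b-a_bW)V+a_b\tilde W .$$
Given $(W,\tilde W)$, the compressed residuals have the law of the corresponding residuals in dimension $r$. Therefore the $\tilde W_b$ are independent $\mathrm{GOE}_r$ matrices, and
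$$V'W_bV=\tilde W_b+2d_bI+O(1).$$

Generate independent Wishart matrices $\tilde S_b$ from the $\tilde W_b$ by Lemma 4. By (9), $V'S_bV$ and $(1+\bar u_b)^2\tilde S_b$ differ by $O(\omega\sqrt{p_b})$. Both are at least $p_bI/2$, so their square roots differ by $O(\omega)$.

Write $V'G_b^0=(V'S_bV)^{1/2}O_b$. The construction has used $G_b^0$ only through $S_b$. By invariance under right rotations, the $O_b$ are independent uniform matrices with orthonormal rows, independent of the $\tilde S_b$. Set $H_b=\tilde S_b^{1/2}O_b$, and set $H=V'G^0$ on the ungrouped columns. Then $H$ is standard Gaussian.

Adding squared norms over the groups gives
$$\|V'G^0-H\{I+\operatorname{diag}(\bar u)\}\|=O(\ell^{3/2}\omega)=O(\sqrt n\,\ell^{-2}).$$
By (8) and (R1), $\|H\operatorname{diag}(u-\bar u)\|$ has the same bound. This proves (10).

*Step 3: from operator norm to total variation.* We have
$$V'G=\sqrt{1-\tau}\,V'G^0+\sqrt\tau\,V'G^1,$$
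where $V'G^1$ is standard Gaussian and independent of $(V'G^0,H)$. The matrix $\sqrt{1-\tau}\,HT_0+\sqrt\tau\,V'G^1$ has exactly the target law.

By (10), Theorem 1(a) applies to these two matrices with $\nu=\sqrt\tau$, $\eta=C\sqrt n\,\ell^{-3/2}$ and some $\delta_n\to0$, $\delta_n\ge1/n$. It removes a further $O(n/\ell)$ rows. If this exceeds $r$, there is nothing to prove. Otherwise we keep $(\sqrt{n-s}-d)_+^2-o(n)$ rows with error tending to zero.

*Step 4: the converse.* Let $V$ be a reduction to $r\ge1$ rows with error at most $\delta$. We can realize $V'G=HT$ with probability at least $1-\delta$, and we work on this event. It suffices to prove
$$\sqrt r+d\le\sqrt{n-s}+o(\sqrt n). \tag{11}$$
If $d>2\sqrt n$, discard columns with $i>s$ until $2\sqrt n-1\le d\le2\sqrt n$. Then (11) gives a contradiction, so $r^*_\delta=0$. We may thus apply Step 1 to $u=(t_i-1)_{i>s}$.

Fix $\epsilon\in(0,1)$. Let $G_0$ consist of the first $s'=\min\{s,\lfloor(1-\epsilon)n\rfloor\}$ columns of $G$, and let $P_0$ project onto their span, with $P_0=0$ if $s'=0$. By (R1), $\sigma_{\min}(G_0)\ge c_\epsilon\sqrt n$. Since $t_s\to0$, we also have $\|V'G_0\|=o(\sqrt n)$. Hence $\|P_0V\|=o(1)$, which forces $r\le n-s'$. If there are no groups, $d=o(\sqrt n)$ by (8), and (11) holds with $s'$ in place of $s$.

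Otherwise use Lemma 4 to couple $G_bG_b'$ with $W_b$ and $H_bH_b'$ with $\tilde W_b$. Put $W=\sum_ba_bW_b$ and $\tilde W=\sum_ba_b\tilde W_b$. These have laws $\mathrm{GOE}_n$ and $\mathrm{GOE}_r$, and $W$ is independent of $G_0$.

We rounded toward zero, and $a_b$ has the sign of $\bar u_b$. Therefore
$$a_bV'G_bG_b'V=a_bH_bT_b^2H_b'\succeq a_b(1+\bar u_b)^2H_bH_b'.$$
Normalize by $\mathcal N_b$ and sum over $b$. Using (9) and $\sum_b|a_b|=O(\ell^{3/2})$, we find
$$V'WV\succeq\tilde W+\{2\bar d-o(\sqrt n)\}I .$$
By (R5) and (8), the largest eigenvalue on the right is at least $2\sqrt r+2d-o(\sqrt n)$. On the left it is at most
$$\|(I-P_0)W(I-P_0)\|+o(\sqrt n)\le2\sqrt{n-s'}+o(\sqrt n).$$
These events intersect for large $n$, so the deterministic inequality (11) holds with $s'$ in place of $s$. Letting $\epsilon\downarrow0$ finishes the proof. ∎

**Proof of Theorem 3:** Let $m$ be the smallest even integer exceeding $C_1(p/n)\log n$, where $C_1$ will be chosen large, and let $N=\lfloor n/m\rfloor$. Take $N$ disjoint groups of $m$ rows. Replace each group by its sum with alternating signs, divided by $\sqrt m$. This is a reduction to $N$ rows, with i.i.d. entries distributed as
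$$\zeta=m^{-1/2}\sum_{i=1}^m(-1)^i\xi_i .$$

Let $\psi(x)=x+\varrho'(x)/\varrho(x)$. Integration by parts shows that the relative score of $\zeta$ is
$$\psi_m(\zeta)=\mathbb E\Big\{m^{-1/2}\sum_i(-1)^i\psi(\xi_i)\,\Big|\,\zeta\Big\}.$$
It is centered, and each of its moments is bounded uniformly in $m$ by the Jensen and Marcinkiewicz–Zygmund inequalities. Applying (R7) to the symmetric variable $(\xi_2-\xi_1)/\sqrt2$ gives $\mathbb E\psi_m(\zeta)^2\le C/m^2$.

The relative score $\Psi$ of the reduced matrix has i.i.d. entries with this law. Truncate them at $b=n^{\epsilon/8}$ and recenter. By the moment bounds, the remainder has expected Frobenius norm at most $n^{-2}$ for large $n$. Then (R8) gives
$$\sqrt N\,\mathbb E(\|\Psi\|-\eta)_+\le1/n\qquad\text{for }\ \eta=C(\sqrt p/m+b\log n).$$

Apply Theorem 1(b) with $\delta=1/n$. It suffices to remove $q$ rows, where
$$\frac qN\le C\sqrt{\frac{p\log n}{Nm^2}}+\frac{Cb(\log n)^{3/2}}{\sqrt N}\le\frac C{\sqrt{C_1}}+o(1).$$
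Here we used $N\ge cn^\epsilon/\log n$. For large $C_1$ the right side is at most $1/2$. At least $N/2\ge cn^2/(p\log n)$ rows remain, with error at most $3/n$. ∎

**Proof of Theorem 4:** First treat the $s$ columns with $t_i<\epsilon/8$ by Lemma 3. Each contributes at least $1-\epsilon/4$ to (5). Consequently $m=n-s\ge3\epsilon n/4$, and the remaining columns satisfy $\sum(t_i-1)^2\le(1-3\epsilon/4)m$. From now on, $G$ and $T$ refer to these columns, and $G$ has $m$ rows.

For a large integer $N=N(\epsilon,\kappa)$, define the diagonal matrix $D\succ-I$ by
$$(1-1/N)(I+D)^2+I/N=T^2 .$$
As $N\to\infty$, $D_{ii}=(1+o(1))(t_i-1)$ uniformly over $t_i\in[\epsilon/8,\kappa]$. We can therefore arrange that $\|D\|_F^2\le(1-\epsilon/2)m$ and $\|D\|\le2\kappa$.

Let $r=\lfloor c_0n\rfloor$, with $c_0$ small. We construct $m\times r$ matrices $V_1,\dots,V_N$, all of whose columns together are orthonormal, and independent standard Gaussian matrices $H_1,\dots,H_N$. With high probability they will satisfy
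$$V_j'G=H_j+H_{j-1}D\quad(1\le j\le N),\qquad H_0=0. \tag{12}$$
This suffices. The matrix $V=N^{-1/2}\sum_jV_j$ has orthonormal columns, and on (12)
$$V'G=N^{-1/2}\Big\{\sum_{j<N}H_j(I+D)+H_N\Big\}.$$
The right side has i.i.d. $N(0,T^2)$ rows.

*Construction.* At stage $j$, let $Q_j=I-\sum_{i<j}V_iV_i'$. Let $\Pi_j$ project onto the span of the rows of $H_1D,\dots,H_{j-1}D$, with $\Pi_0=\Pi_1=0$. Reveal
$$K_j=Q_jG(\Pi_j-\Pi_{j-1}),$$
so that $G\Pi_j$ is now known. Draw an independent standard Gaussian matrix $\Xi_j$ with $r$ rows, and put $C_j=\Xi_j\Pi_j+H_{j-1}D$.

Using only what has been revealed, choose $V_j$ with orthonormal columns in the range of $Q_j$ such that
$$V_j'G\Pi_j=C_j . \tag{13}$$
If the method below fails, choose such a $V_j$ without imposing (13). Finally reveal $V_j'G$, and set
$$H_j=\Xi_j\Pi_j+V_j'G(I-\Pi_j).$$

By induction, the unrevealed part $Q_jG(I-\Pi_j)$ is conditionally standard Gaussian on its subspace when $V_j$ is chosen. Thus $H_j$ is standard Gaussian and independent of the earlier stages, whether or not (13) holds. Also, (13) implies (12).

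*Feasibility.* Suppose the earlier stages succeeded, and put $K=\sum_{i\le j}K_i$ and $B=Q_jG\Pi_j$. Then $Q_jK=B$ and $V_i'K=C_i$ for $i<j$. Therefore
$$B'B=K'K-\sum_{i<j}C_i'C_i .$$
If $\sum_{i\le j}C_i'C_i\preceq K'K$, then $C_j'C_j\preceq B'B$. With $B^+$ the pseudoinverse, $F=(C_jB^+)'$ then has norm at most one, has columns in the range of $B$, and satisfies $F'B=C_j$.

If $2Nr\le m$, choose $U$ with $r$ orthonormal columns in the range of $Q_j$, orthogonal to the range of $B$. Then
$$V_j=F+U(I-F'F)^{1/2}$$
has orthonormal columns and solves (13).

It remains to verify $\sum_{i\le j}C_i'C_i\preceq K'K$. We use (R1) with $x=\sqrt r$. The matrices $H_{i-1}D$, stacked vertically, have norm at most $\|D\|_F+C\kappa\sqrt{Nr}$. Each $\Xi_i\Pi_i$ has norm at most $C\sqrt{Nr}$. Hence
$$\Big\|\sum_{i\le j}C_i'C_i\Big\|^{1/2}\le\|D\|_F+C\kappa N\sqrt r .$$

Next, complete each $K_i$ by independent Gaussian entries in the at most $Nr$ row directions removed by $Q_i$. In successively chosen orthonormal bases of the ranges of $\Pi_i-\Pi_{i-1}$, the completed blocks form a standard Gaussian matrix with $m$ rows and at most $Nr$ columns. Each added block has norm at most $C\sqrt{Nr}$. So the smallest singular value of $K$ on the range of $\Pi_j$ is at least $\sqrt m-CN\sqrt r$.

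The rows of $C_1,\dots,C_j$ lie in that range, and $\|D\|_F^2\le(1-\epsilon/2)m$. The required inequality follows when $c_0=c_0(\epsilon,\kappa)$ is small. All stages succeed except with probability at most $CN^2e^{-r/2}$. Dropping rows and taking $c$ sufficiently small gives the stated bounds. Each of the finitely many stages uses only the operations listed in the theorem. ∎
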